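# How Much Does a Computational Delay Cost? Sharp Second-Order Tracking Bounds for Event-Triggered Online Learning with Zero-Order Hold

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian process (GP) models take time to update and evaluate, so the compensation they supply to a controller arrives late and is held until the next computation ends. The existing guarantee for this situation bounds the tracking error by a term linear in the delay $\Delta$ plus a noise floor. We study the same integrator chains, with unknown $L_f$-Lipschitz dynamics, exactly measured states and references of speed at most $F_d$. For an accurate initialization and $\Delta$ below an explicit limit, an event trigger combined with error feedback guarantees any error bound above $K_mL_fF_d\Delta^2(1+O(\Delta))$, at all times and with certainty. Here $K_1=2$, and $K_m=47/12$ for all plant orders $m\ge2$. In the worst case over dynamics and references, no delayed and held compensation improves these constants, even if it only has to succeed with a small fixed probability. Finally, if all data can be kept and processed within the delay, a look-ahead trigger retains these constants and reaches the constant $1/8$ after finitely many events. This is the worst-case optimum for known dynamics.

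**Keywords:** computational delay, event-triggered learning, Gaussian process regression, minimax tracking error, error feedback

## 1. Introduction

Accurate tracking requires a model of the plant, and such a model often has to be learned while the plant is running. GP regression (Rasmussen and Williams, 2006) suits this task because it is nonparametric and can absorb samples one at a time. Its computations, however, can be much slower than the feedback loop in which they are used.

Event-triggered learning limits this effort by updating the model only when a tracking guarantee requires it (Umlauft and Hirche, 2020). Without delays, sufficiently dense data make the tracking error arbitrarily small (Lederer et al., 2023). Dai et al. (2023) included the computation time in the analysis. Their main theorem bounds the error at all times, with high probability, by a term proportional to the delay plus a term determined by the measurement noise. The approach has since been extended to networked and multi-robot systems (Dai et al., 2026a,b). These works apply delayed predictions directly as compensation. To our knowledge, it has remained open how much of the resulting error is unavoidable.

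Related questions have been studied for exogenous disturbances in sampled-data control. Disturbance estimation yields errors quadratic in the sampling period (Su et al., 2000), and homogeneous sliding modes keep their accuracy orders under small delays (Levant, 2005). Seeber and Andritsch (2025) determine the optimal constant for a scalar integrator. For the double integrator, Zapf et al. (2026) obtain the optimal orders and place the best constant for the velocity error between $3/4$ and $23/12$. Second-order accuracy as such is therefore not our discovery. These lower bounds, however, concern deterministic controllers that see sampled states and have no computational delay. They do not cover a learner, which faces a fixed function of the state, may measure at any time and is allowed to fail with some probability.

We determine the optimal worst-case error of delayed and held compensation to leading order in the delay, for every plant order and dimension. The gains, the delay and the hold of Dai et al. (2023) are retained, but we change the trigger and feed back the accumulated compensation error. Given exact state measurements, an accurate initialization and a sufficiently small delay, the resulting bound is quadratic in the delay and has no noise floor. It requires no prior on the dynamics and tolerates arbitrary data deletion. A converse shows that, on a long ramp, smaller constants can be guaranteed only with exponentially small probability. We also show that a learner that keeps its data eventually matches the worst-case accuracy of a controller that knows the dynamics.

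Section 2 states the problem. Section 3 introduces the error feedback, and Section 4 the event trigger. Section 5 treats optimality, Section 6 evaluates the bounds on an example, and Section 7 concludes. All proofs are in the appendix.

## 2. Problem Setting

Following Dai et al. (2023), we consider the plant
$$\dot q_1=q_2,\quad\dots,\quad \dot q_{m-1}=q_m,\quad \dot q_m=f(x)+u, \tag{1}$$
with $q_i,u\in\mathbb R^n$, state $x=[q_1^T,\dots,q_m^T]^T$ and unknown $f$. All norms are Euclidean or induced by the Euclidean norm.

**Assumption 1.** On a compact domain $\mathbb X\subset\mathbb R^{mn}$, the function $f$ has a known Lipschitz constant $L_f>0$.

We do not assume that $f$ is a GP sample. We extend $f$ to $\mathbb R^{mn}$ with the same constant by Kirszbraun's theorem. Whenever we guarantee an error bound $\bar e$, we require that $\mathbb X$ contains the tube of radius $\bar e$ around the reference, so the extension is never evaluated.

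The reference $x_d=[q_{d,1}^T,\dots,q_{d,m}^T]^T$ is continuously differentiable, with $\dot q_{d,i}=q_{d,i+1}$ for $i<m$ and $\|\dot x_d\|\le F_d$, where $F_d>0$. With $e=x-x_d$ and $e_i=q_i-q_{d,i}$, the control law is
$$u=\dot q_{d,m}-\hat f(t)+\sum\nolimits_{i=1}^m\Lambda_ie_i. \tag{2}$$
It gives
$$\dot e=Ae+B\big(f(x)-\hat f\big),\qquad A=\begin{bmatrix}0&I_{(m-1)n}\\ \Lambda_1&[\Lambda_2\cdots\Lambda_m]\end{bmatrix},\quad B=\begin{bmatrix}0\\ I_n\end{bmatrix}. \tag{3}$$
The gains are fixed and make $A$ Hurwitz. Throughout, $e(0)=0$. For other initial states, (2) is unchanged if $x_d$ is replaced by $x_d+e^{At}e(0)$. Our upper bounds then apply to $e(t)-e^{At}e(0)$, with $F_d$ increased by $\sup_t\|Ae^{At}e(0)\|$.

**Assumption 2.** At any time, the state can be measured exactly and $\dot q_m$ can be measured with independent Gaussian noise.

This is the measurement model of Dai et al. (2023). Since the applied input is known, it makes the signal
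$$G(t)=\int_0^tf(x(s))\,ds=q_m(t)-q_m(0)-\int_0^tu(s)\,ds \tag{4}$$
available without noise. Our strategies rely on this fact. Our lower bounds also allow the derivative measurements.

**Assumption 3.** Each computation of the learner ends within a known time $\Delta>0$. Only $\hat f$ is delayed.

We release results at the times $t_k=k\Delta$, withholding any that are ready early, and call $[t_j,t_{j+1}]$ cycle $j$. A compensation is *admissible* if
$$\hat f(t)=c_k\quad\text{for } t\in[t_{k+1},t_{k+2}),\quad k\ge-1, \tag{5}$$
where $c_{-1}$ is chosen before the start and $c_k$ is a measurable, possibly randomized, function of the measurements up to $t_k$. The goal is an admissible compensation with $\|e(t)\|\le\bar e$ for all $t\ge0$ and $\bar e$ as small as possible.

## 3. Tracking Error Bounds with Delayed Predictions and Error Feedback

A prediction used directly in (5) is up to $2\Delta$ old, and the plant integrates the resulting mismatch. Section 3.1 describes how to cancel this integral, and Section 3.2 bounds the remaining error.

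### 3.1. Compensation with Error Feedback

Let $p_k$ be a prediction of $f(x(t_k))$, where $p_0$ is computed before the start. We extrapolate $G$ by the function $H$ that is linear on each cycle and satisfies
$$H(0)=0,\qquad H(t_1)=\Delta p_0,\qquad H(t_{k+2})=G(t_k)+2\Delta p_k. \tag{6}$$
Let $r=G-H$ be the extrapolation residual and $z(t)=G(t)-\int_0^t\hat f\,ds$ the accumulated mismatch. We choose $c_{-1}=p_0$ and
$$c_k=2p_k-c_{k-1}+\frac{z(t_k)+b_k}{\Delta},\qquad
b_k=\begin{cases}\int_0^{t_k}Ae\,ds,&m=1,\\[2pt] \frac1\Delta\int_{t_{k-1}}^{t_k}r\,ds,&m\ge2,\end{cases} \tag{7}$$
with $b_k=0$ for $k\le0$. This compensation is admissible, and the undelayed loop only has to keep running integrals.

For $m=1$ we have $z(t_k)+b_k=e(t_k)$, so (7) is a deadbeat law of the kind used in sampled-data sliding mode control. For $m\ge2$, the term $b_k$ cancels the mean of the residual, which would otherwise accumulate in $e_{m-1}$. This is the error feedback principle of sigma-delta modulation (Daubechies and DeVore, 2003).

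### 3.2. Performance Guarantees

Let $\Gamma=\|AB\|+\int_0^\infty\|A^2e^{At}B\|\,dt$ and
$$(K,\alpha,\rho)=\begin{cases}\big(2,\ 2,\ (4L_f+2\|A\|)\Delta\big),&m=1,\\[2pt] \big(\tfrac{47}{12}+5\Gamma\Delta,\ \ 4+5\Gamma\Delta,\ \ (8+10\Gamma\Delta)L_f\Delta\big),&m\ge2.\end{cases} \tag{8}$$
We write $K_1=2$ and $K_m=47/12$, $m\ge2$, for the limit of $K$ as $\Delta\to0$.

**Theorem 1.** *Consider (1), (2) and (7) under Assumptions 1–3, with $e(0)=0$ and $\rho<1$. If $\|p_k-f(x(t_k))\|\le\upsilon$ for $0\le k\le k^*$, then*
$$\|e(t)\|\le\mathcal E(\upsilon):=\frac{KL_fF_d\Delta^2+\alpha\Delta\upsilon}{1-\rho}\qquad\text{for all }t\in[0,t_{k^*+2}]. \tag{9}$$

Both the age and the inaccuracy of the prediction are thus attenuated by a factor of order $\Delta$. This holds for every predictor, including a GP trained on noisy derivatives whenever its error bound is valid. An initial prediction error $\upsilon$ costs $O(\Delta\upsilon)$, which reflects that no correction can arrive before $t_1$. The factor $1/\Delta$ in (7) does not cause large inputs, since (23) below gives $\hat f-f(x)=O(\Delta+\upsilon)$.

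## 4. Event-Triggered Online Learning with Second-Order Accuracy

By (9), predictions of accuracy $O(\Delta)$ suffice for a tracking error $O(\Delta^2)$. Section 4.1 gives a trigger that maintains any required prediction accuracy. Section 4.2 considers the size of the data set, and Section 4.3 compares the result with the existing guarantee.

### 4.1. Gaussian Process Update Strategy

We model the components of $f$ by GPs with a continuous prior mean $\mu_0$ and a common continuous kernel $\kappa$, where $0<\kappa(x,x)\le\bar\kappa$. Each sample $(x^{(\iota)},y^{(\iota)})$ is assigned its own noise variance $\sigma_{o,\iota}^2>0$. We write $\mu$ and $\sigma^2$ for the posterior mean and variance. Then $\sigma^2>0$, and adding a sample $(x,y)$ with variance $\sigma_o^2$ multiplies the residual $y-\mu(x)$ by $\sigma_o^2/(\sigma^2(x)+\sigma_o^2)$.

Given a desired bound $\bar e>\mathcal E(0)$, define $\upsilon>0$ by $\mathcal E(\upsilon)=\bar e$, and set
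$$\omega=\frac\upsilon5,\qquad V=F_d+L_fF_d\Delta+\Big(1+\frac2\Delta+2L_f+2\|A\|\Big)\bar e,\qquad \tau=\min\Big\{\Delta,\frac{2\omega}{L_fV}\Big\}. \tag{10}$$
The training targets are the difference quotients $y(t)=(G(t)-G(t-\tau))/\tau$. At step $k\ge1$, an event occurs if
$$d_k:=\|y(t_k)-\mu(x(t_k))\|>4\omega. \tag{11}$$
In that case $(x(t_k),y(t_k))$ is added with the noise variance
$$\sigma_o^2=\frac{2\omega\,\sigma^2(x(t_k))}{d_k-2\omega}. \tag{12}$$
This reduces the residual to exactly $2\omega$, in the manner of passive-aggressive regression (Crammer et al., 2006). We use $p_k=\mu(x(t_k))$, evaluated after a possible update.

**Theorem 2.** *Consider (1), (2) and (7) under Assumptions 1–3, with $e(0)=0$ and $\rho<1$. Choose any*
$$\bar e>\frac{KL_fF_d\Delta^2}{1-\rho}$$
*and update the model according to (10)–(12). If $p_0=\mu_0(x(0))$ satisfies $\|p_0-f(x(0))\|\le\upsilon$, then $\|e(t)\|\le\bar e$ for all $t\ge0$.*

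The guarantee is deterministic and does not depend on how well the kernel describes $f$. A poor kernel affects only the number of events.

### 4.2. Data Deletion and Number of Updates

The computation time grows with the data set, so Assumption 3 calls for a bounded number of samples. There are two ways to obtain this.

**Corollary 3.** *Theorem 2 remains valid if arbitrary samples are deleted at any step, provided that (11) is evaluated after the deletion. If nothing is deleted, at most $\bar\kappa\|\varphi\|_\kappa^2/(4\omega^2)$ updates occur on $[0,\infty)$. Here $\varphi$ is any function with components in the reproducing kernel Hilbert space of $\kappa$ and $\sup_{\mathbb X}\|f-\mu_0-\varphi\|\le\omega$, and $\|\varphi\|_\kappa^2=\sum_i\|\varphi_i\|_\kappa^2$.*

For universal kernels such as the squared exponential, a suitable $\varphi$ always exists (Micchelli et al., 2006). The updates then stop after a finite time.

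### 4.3. Comparison with the Existing Guarantee

Let $A^TP+PA=-Q$ with $Q\succ0$, and set $\xi=2\|P\|\|Q^{-1}\|$, $\chi=(\|P\|\|P^{-1}\|)^{1/2}$ and $R=\max_{\mathbb X}\|x\|$. For $2L_f\Delta<1$, the smallest bound admitted by Dai et al. (2023, Theorem 3) is
$$\bar e_D=2\chi(F+F_d+\xi L_fF)\Delta+\chi\xi\underline\eta_\delta. \tag{13}$$
Here $\underline\eta_\delta>0$ is their noise floor, and their speed bound satisfies $F\ge\|A\|R/(1-2L_f\Delta)$. Our condition $\rho<1$ is formally stronger than $2L_f\Delta<1$. However, their error tube can lie in $\mathbb X$ only if $\bar e_D\le R$, and this already implies our condition.

**Corollary 4.** *Suppose that $2L_f\Delta<1$ and $\bar e_D\le R$, and let $\rho_D=2\Delta(L_f+\chi\|A\|+\chi\xi\|A\|L_f)$. Then $\rho\le\rho_D<1$ and*
$$\mathcal E(\upsilon)\le\rho_D\,\bar e_D\max\{1,\,2\upsilon/\underline\eta_\delta\}.$$

For $\upsilon\le\underline\eta_\delta/2$, Theorem 2 therefore gives a strictly smaller bound whenever the tube (13) fits into the domain. The ratio of the two bounds is $O(\Delta)$, even for predictions of accuracy $\underline\eta_\delta$.

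## 5. Limits of Online Learning under Computational Delays

Section 5.1 shows that the constants $K_m$ are optimal. Section 5.2 examines what can be gained once the dynamics have been learned.

### 5.1. Optimality for Unknown Dynamics

A *ramp of $N$ cycles* is a reference with $q_{d,1}(t)=F_dt\,w$ on $[0,T]$, where $T=N\Delta$ and $\|w\|=1$.

**Theorem 5.** *Consider (1) and (2) with $e(0)=0$ on a ramp of $N$ cycles. Let $0<\epsilon<1/8$ and*
$$0<\bar e<\frac{(K_m-32\epsilon)L_fF_d\Delta^2}{1+1/T+5(2L_f+\|A\|)\Delta}. \tag{14}$$
*For every admissible compensation there is an $L_f$-Lipschitz $f$ with $f(x(0))=0$ such that*
$$\mathbb P\big(\|e(t)\|\le\bar e\text{ for all }t\in[0,T]\big)\le2\exp(-\epsilon^2N).$$
*If the compensation may also evaluate $f$ exactly at $N_0$ points before the start, the same holds with the right side multiplied by $(2N)^{N_0}$.*

Hence neither a tolerated failure probability nor $o(N/\log N)$ offline samples improve the constant. The value $47/12$ arises as follows, in units of $L_fF_d\Delta^2$. While $f$ rises at full slope, the controller must be prepared for a reversal, which would lower $e_m$ by $4$ before any reaction. At the ends of the cycles it must therefore keep $e_m$ at least $4$ above $-\bar e$. The hold lowers the mean over a cycle by $1/12$. This mean has to vanish in the long run, because $e_m=\dot e_{m-1}$.

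Fix $\delta\in[0,1)$. Let $e^*$ be the infimum of all $\bar e$ with the following property: for every bounded reference of speed at most $F_d$, some admissible compensation that is given $f(x(0))$ achieves $\sup_t\|e(t)\|\le\bar e$ with probability at least $1-\delta$ for each $L_f$-Lipschitz $f$.

**Corollary 6.** *If $\rho<1$, then*
$$\frac{K_mL_fF_d\Delta^2}{1+5(2L_f+\|A\|)\Delta}\le e^*\le\frac{KL_fF_d\Delta^2}{1-\rho}.$$
*In particular, $e^*=K_mL_fF_d\Delta^2(1+O(\Delta))$.*

The leading term does not depend on the gains, the dimension, the noise or $\delta$.

### 5.2. Comparison between Learned and Known Dynamics

The constant $K_m$ can also be reached without a model, by using $p_k=y(t_k)$ in Theorem 1. It is the cost of entering unexplored regions. A model pays off when the reference returns to explored ones. To exploit this, we evaluate the model along the reference, as in desired compensation laws (Sadegh and Horowitz, 1990), and certify it by Lipschitz continuity, as in set membership identification (Milanese and Novara, 2004).

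Let $\upsilon=\Delta^{3/2}$, $\bar e=4L_fF_d\Delta^2$ and $\lambda=\upsilon/(4L_f)$. Define $\omega$, $\tau$ and $y$ as in Section 4.1, with $y(t)=G(t)/t$ for $0<t<\tau$. The data set is initially empty. Step $k$ is *covered* if each point of $x_d([t_k,t_{k+3}])$ lies within distance $\lambda$ of a stored input. The *look-ahead strategy* acts as follows.

- If step $k$ is not covered, an event occurs. Samples $(x(t),y(t))$ are recorded during $(t_k,t_{k+3}]$ on a uniform grid of spacing at most $\lambda/(4F_d)$, and stored at $t_{k+3}$. We set $p_k=y(t_k)$ for $k\ge1$, and $\hat J_{k,1}=\hat J_{k,2}=0$.
- If step $k$ is covered, let $\tilde\mu(x)$ be the projection of the GP mean onto the ball of radius $\upsilon/2$ around the target of the stored input nearest to $x$. The noise variances of this GP are arbitrary. For $i=1,2$, we set
$$p_k=\frac1{2\Delta}\int_{t_k}^{t_{k+2}}\tilde\mu(x_d(s))\,ds,\qquad \hat J_{k,i}=\Delta\int_0^1\big(\tfrac12-\theta\big)\tilde\mu\big(x_d(t_{k+i}+\theta\Delta)\big)\,d\theta.$$

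We apply (7), where for $m\ge2$ the term
$$\tfrac12\big(\hat J_{k,1}+\hat J_{k,2}-\hat J_{k-2,1}-\hat J_{k-3,2}\big) \tag{15}$$
is added to $b_k$. Steps with negative index count as not covered and have $\hat J_{k,i}=0$.

**Theorem 7.** *Under Assumptions 1–3, with $e(0)=0$, $\|p_0-f(x(0))\|\le\Delta^{3/2}$ and sufficiently small $\Delta$, the look-ahead strategy triggers finitely many events and achieves*
$$\sup_{t\ge0}\|e(t)\|\le K_mL_fF_d\Delta^2+O(\Delta^{5/2}),\qquad \limsup_{t\to\infty}\|e(t)\|\le\tfrac18L_fF_d\Delta^2+O(\Delta^{5/2}).$$
*Conversely, there are a periodic reference of speed at most $F_d$ and an $L_f$-Lipschitz $f$ for which every compensation that is constant on cycles has $\limsup_t\|e(t)\|\ge\frac18L_fF_d\Delta^2-O(\Delta^3)$, even if $f$ is known. The implied constants depend only on $A$, $L_f$ and $F_d$.*

A single strategy is thus worst-case optimal to leading order both during and after learning. Unlike Theorem 2, this result does not allow deletion. Assumption 3 must hold for a data set that can grow as $\Delta$ decreases.

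The preceding constants refer to the worst Lipschitz function, and we do not claim that they are optimal under a GP prior. For smooth dynamics, such as samples of a squared exponential GP, the strategy of Section 4 performs better without any change.

**Proposition 8.** *Suppose that $t\mapsto f(x_d(t))$ has a uniformly continuous derivative whose norm has supremum $M_f$, and let $\Delta\to0$. Every compensation that is constant on cycles has $\sup_{t\ge5\Delta}\|e(t)\|\ge(M_f/16-o(1))\Delta^2$. If $m\ge2$ and the hypotheses of Theorem 2 hold with $\upsilon=o(\Delta)$, its strategy achieves $\sup_{t\ge5\Delta}\|e(t)\|\le(M_f/12+o(1))\Delta^2$.*

If $M_f>0$, the order $\Delta^2$ is therefore optimal for each such instance. For $m\ge2$, delay and ignorance of $f$ together cost at most a factor $4/3+o(1)$ after five cycles.

## 6. Numerical Example

We evaluate the bounds analytically for the example of Dai et al. (2023). It has $m=2$, $n=1$, $f(x)=\sin x_1+0.5(1+\exp(x_2/10))^{-1}$, $\mathbb X=[-1.5,1.5]^2$, $x_d=[\sin t,\cos t]^T$, $\Lambda_1=\Lambda_2=-2$ and $Q=I$. We take $L_f=1.0001$, $F_d=1$ and $\Delta=0.01$.

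Here $\|A\|\approx2.921$, $\chi\approx2.065$, $\xi\approx2.633$ and $F>10.2$. Moreover, $A^2e^{At}B=2e^{-t}[-\cos t,\ \cos t+\sin t]^T$, so $\Gamma\le1+2\sqrt5$. This gives
$$\bar e_D>1.57+5.4\,\underline\eta_\delta,\qquad \mathcal E(\upsilon)<4.6\cdot10^{-4}+0.047\,\upsilon.$$
The delay term is reduced by a factor of more than $3000$. For the same $A$, $L_f$, $F_d$ and $\Delta$, Corollary 6 gives $e^*>3.1\cdot10^{-4}$.

## 7. Conclusions

For Lipschitz dynamics, exact state measurements and an accurate initialization, the optimal worst-case tracking error of a delayed and held compensation is $K_mL_fF_d\Delta^2$ to leading order. Event-triggered GP learning with error feedback attains it. If all data can be retained and processed in time, the constant falls to the known-dynamics value $1/8$ after finitely many events. Noisy state measurements and higher-order holds are not covered by these results.

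## Appendix: Proofs

We write $M=L_fF_d$, $g(t)=f(x(t))$ and $g_d(t)=f(x_d(t))$. Then $\|g-g_d\|\le L_f\|e\|$, and $g_d$ is Lipschitz with $\|\dot g_d\|\le M$ almost everywhere. For a sequence $(b_k)$, we denote by $b(t)$ the function that is linear on cycles with $b(t_{k+2})=b_k$.

### A. Proof of Theorem 1

Let $E=\max_{[0,t_{k^*+2}]}\|e\|$, which is finite because $f$ is globally Lipschitz. All estimates refer to this interval. By (5)–(7), $\int_0^{t_{k+2}}\hat f=H(t_{k+2})+b_k$ for $k\ge-2$. Hence
$$z=r-b. \tag{16}$$

*The residual.* For $t<0$ put $x(t)=x_d(t)=x(0)$ and $G(t)=tg(0)$. Let $p_{-2}=g(0)$ and $p_{-1}=(p_0+g(0))/2$. Then the last formula in (6) and the bound $\|p_k-g(t_k)\|\le\upsilon$ also hold for $k=-2,-1$. For $t=t_{k+1}+\theta\Delta$ with $\theta\in[0,1]$ and $-1\le k\le k^*$,
$$r(t)=(1-\theta)\Big(\int_{t_{k-1}}^tg-2\Delta p_{k-1}\Big)+\theta\Big(\int_{t_k}^tg-2\Delta p_k\Big).$$
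Let $r_d$ be this expression with $g_d$ in place of $g$ and $g_d(t_j)$ in place of $p_j$. Since $(1-\theta)(2+\theta)+\theta(1+\theta)=2$,
$$\|r-r_d\|\le\epsilon_r:=2\Delta\upsilon+4L_f\Delta E. \tag{17}$$
Substituting $g_d(t')=g_d(t_{k-1})+\int_{t_{k-1}}^{t'}\dot g_d$ and exchanging the integrals gives
$$r_d(t)=\int_{t_k}^t(t-s)\dot g_d(s)\,ds+(1-\theta)\int_{t_{k-1}}^{t_k}(t_{k+1}-s)\dot g_d(s)\,ds. \tag{18}$$
The weights are nonnegative and have total mass $\Delta^2[(1+\theta)^2+3(1-\theta)]/2$. Therefore
$$\|r(t)\|\le\big(2-\tfrac12\theta(1-\theta)\big)M\Delta^2+\epsilon_r. \tag{19}$$

*The case $m=1$.* By (3) and (16),
$$e(t)=r(t)+(1-\theta)\int_{t_{k-1}}^tAe+\theta\int_{t_k}^tAe. \tag{20}$$
Thus $E\le2M\Delta^2+\epsilon_r+2\|A\|\Delta E$, which is (9).

*The case $m\ge2$.* Averaging (19) over a cycle gives $\|b_k\|\le\frac{23}{12}M\Delta^2+\epsilon_r$. Hence $\|z\|\le\frac{47}{12}M\Delta^2+2\epsilon_r$.

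Let $Z(t)=\int_0^tz$ and $t=t_j+\theta\Delta$. We have $\int_0^{t_j}r=\Delta\sum_{k\le j}b_k$ and
$$\int_0^tb=\Delta\Big[\sum_{k\le j-3}b_k+\big(\tfrac12+\theta-\tfrac12\theta^2\big)b_{j-2}+\tfrac12\theta^2b_{j-1}\Big].$$
Subtracting yields
$$Z(t)=\int_{t_j}^tr+\Delta\Big[b_j+\big(1-\tfrac12\theta^2\big)b_{j-1}+\tfrac12(1-\theta)^2b_{j-2}\Big]. \tag{21}$$
The weights sum to $\frac52\Delta$, so $\|Z\|\le\frac52\Delta(2M\Delta^2+\epsilon_r)$. Since $\dot e=Ae+B\dot z$ and $e(0)=0$, two integrations by parts give
$$e(t)=Bz(t)+ABZ(t)+\int_0^tA^2e^{A(t-s)}BZ(s)\,ds. \tag{22}$$
Consequently,
$$E\le\sup\|z\|+\Gamma\sup\|Z\|\le KM\Delta^2+\tfrac\alpha2\epsilon_r=KM\Delta^2+\alpha\Delta\upsilon+\rho E.\qquad∎$$

### B. Proofs of Theorem 2 and Corollary 3

Consider a cycle on which $\|e\|\le\bar e$. There, $\dot e_m=g_d+(g-g_d)+B^TAe-\hat f$ with constant $\hat f$. The mean of $\dot e_m$ over the cycle has norm at most $2\bar e/\Delta$. Any two of its values differ by at most $M\Delta+2(L_f+\|A\|)\bar e$. Thus
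$$\|\dot e_m\|\le2\bar e/\Delta+M\Delta+2(L_f+\|A\|)\bar e, \tag{23}$$
and $\|\dot x\|\le F_d+\bar e+\|\dot e_m\|\le V$. If $\|e\|\le\bar e$ on $[0,t_k]$, it follows that
$$\|y(t)-g(t)\|\le L_fV\tau/2\le\omega \tag{24}$$
for every target formed at a time $t\le t_k$.

We show by induction that $\|p_k-g(t_k)\|\le\upsilon$. For $k=0$ this is assumed. If it holds for all indices below $k$, Theorem 1 gives $\|e\|\le\bar e$ on $[0,t_{k+1}]$, so (24) applies. Without an event, $\|p_k-y(t_k)\|\le4\omega$. With an event, (12) gives $\sigma_o^2/(\sigma^2+\sigma_o^2)=2\omega/d_k$, so $\|p_k-y(t_k)\|=2\omega$. In both cases $\|p_k-g(t_k)\|\le5\omega=\upsilon$. Theorem 1 now proves Theorem 2. The argument holds for any data set present when (11) is evaluated, which proves the claim on deletion.

Now suppose that nothing is deleted, and consider any finite initial sequence of updates. Let $d_\iota$ and $\sigma_\iota^2$ be the residual norm and the posterior variance at $x^{(\iota)}$ just before update $\iota$. Let $\Sigma$ be the Gram matrix plus $\operatorname{diag}(\sigma_{o,\iota}^2)$, and let $Y_i$ collect the $i$-th components of $y^{(\iota)}-\mu_0(x^{(\iota)})$. Then
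$$S:=\sum_\iota\frac{d_\iota^2}{\sigma_\iota^2+\sigma_{o,\iota}^2}=\sum_iY_i^T\Sigma^{-1}Y_i\le\|\varphi\|_\kappa^2+\sum_\iota\frac{\|y^{(\iota)}-(\mu_0+\varphi)(x^{(\iota)})\|^2}{\sigma_{o,\iota}^2}.$$
The equality follows by factoring a Gaussian density into its successive conditionals. The inequality holds because $Y_i^T\Sigma^{-1}Y_i$ is the minimum of the weighted kernel ridge objective. This is a weighted form of the identity of Zhdanov and Kalnishkan (2011).

By (24) and the choice of $\varphi$, each term of the last sum is at most
$$\frac{4\omega^2}{\sigma_{o,\iota}^2}=\frac{2\omega d_\iota}{\sigma_\iota^2+\sigma_{o,\iota}^2}\le\frac12\,\frac{d_\iota^2}{\sigma_\iota^2+\sigma_{o,\iota}^2}.$$
Hence $S\le2\|\varphi\|_\kappa^2$. Since $d_\iota>4\omega$ and $\sigma_{o,\iota}^2\le\sigma_\iota^2\le\bar\kappa$, each update contributes at least $8\omega^2/\bar\kappa$ to $S$. ∎

### C. Proof of Corollary 4

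Put $\ell=L_f\Delta$, $\psi=\chi\xi\|A\|$, $a=2\chi\|A\|\Delta$ and $\beta=2\ell(1+\psi)$, so that $\rho_D=a+\beta$. Inserting $F\ge\|A\|\bar e_D/(1-2\ell)$ into (13) gives
$$(1-\rho_D)\bar e_D\ge(1-2\ell)\big(2\chi F_d\Delta+\chi\xi\underline\eta_\delta\big)>0. \tag{25}$$
Hence $\rho_D<1$. Also $\chi\ge1$, and $\psi\ge1$ because $\lambda_{\min}(Q)\le2\|P\|\|A\|$. We claim that
$$\rho\le\rho_D,\qquad\alpha\le4\psi. \tag{26}$$
For $m=1$ both inequalities are immediate.

For $m\ge2$, the first coordinate vector $v$ satisfies $v^TAv=0$. If $c$ is the midpoint of the extreme eigenvalues of $P$, then
$$\lambda_{\min}(Q)\le-2v^T(P-cI)Av\le\|P\|(1-\chi^{-2})\|A\|.$$
Thus $\psi\ge2\chi^3/(\chi^2-1)\ge3\sqrt3$. The Lyapunov estimate $\|e^{At}\|\le\chi e^{-t/\xi}$ gives $\Gamma\le\|A\|(1+\psi)$. Therefore
$$\alpha\le4+\tfrac52a(1+\psi)\le4\psi,\qquad \rho=2\alpha\ell\le8\ell+\tfrac52a\beta\le0.65\beta+\tfrac52a\beta.$$
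As $a+\beta<1$,
$$a+0.35\beta\ge(a+0.35\beta)(a+\beta)\ge(1+\sqrt{0.35})^2a\beta\ge\tfrac52a\beta.$$
This proves (26).

Next, $4\ell\le\rho_D<1$ gives $K\ell\le\rho/2\le2\chi\rho_D(1-2\ell)$. Moreover, $a\le\rho_D-2\ell\le\rho_D(1-2\ell)$ gives
$$\alpha\Delta/2\le2\psi\Delta\le a\chi\xi\le\rho_D(1-2\ell)\chi\xi.$$
Comparing (9) with (25) term by term completes the proof. ∎

### D. Proofs of Theorem 5 and Corollary 6

We start from the familiar comparison of two indistinguishable disturbances (Seeber and Andritsch, 2025; Zapf et al., 2026), and repeat it at random places along the ramp.

*The functions.* For $s\in\{\pm1\}^N$, let $\phi_s$ be continuous, zero on $(-\infty,\bar e]$, of slope $L_fs_k$ on $[\bar e+F_dt_k,\bar e+F_dt_{k+1}]$ for $0\le k<N$, and constant afterwards. Then $f_s(x)=\phi_s(w^Tq_1)w$ is $L_f$-Lipschitz and vanishes at $x(0)$. It suffices to bound the success probability for a random $s$. We condition on the measurement noise and on the internal randomness of the compensation.

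Let $S_k$ be the event that $\|e\|\le\bar e$ on $[0,t_k]$. Put $h=w^Te_m$, $\gamma(t)=\phi_s(\bar e+F_dt)$ and $D=(2L_f+\|A\|)\bar e$. The function $\gamma$ has slope $Ms_k$ on cycle $k$, and while $\|e\|\le\bar e$,
$$|\dot h-\gamma+w^T\hat f|\le D. \tag{27}$$
With $\pi_k=h(t_k)+2\Delta\gamma(t_k)-\Delta w^T(c_{k-1}+c_k)$, integration shows that on $S_{k+2}$
$$\big|h(t_{k+2})-\pi_k-M\Delta^2\big(\tfrac32s_k+\tfrac12s_{k+1}\big)\big|\le2D\Delta. \tag{28}$$

On $S_k$, the state stays in the half-space $w^Tq_1\le\bar e+F_dt_k$ until $t_k$. There $f_s$ depends only on $s_0,\dots,s_{k-1}$. By uniqueness of solutions and induction over the cycles, changing the later signs alters neither the measurements up to $t_k$ nor $c_{-1},\dots,c_k$. Hence $S_k$, and $\pi_k$ on $S_k$, are determined by $s_0,\dots,s_{k-1}$.

*The case $m=1$.* Let $s_{2j}=s_{2j+1}$ be uniform signs, independent for different $j$. By (14), $\bar e+2D\Delta<2M\Delta^2$. Given the earlier signs, (28) therefore allows $S_{2j+2}$ for at most one value of $s_{2j}$. Thus $\mathbb P(S_N)\le2^{-\lfloor N/2\rfloor}\le2\exp(-\epsilon^2N)$.

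*The case $m\ge2$.* We may assume $\epsilon N\ge2$, since otherwise the claimed bound exceeds one. Let $\zeta_0,\dots,\zeta_{N-1}$ be independent Bernoulli variables with mean $\epsilon$, and let $\zeta_{-1}=0$. Set $s_k=-1$ if $\zeta_k=1$ or $\zeta_{k-1}=1$, and $s_k=1$ otherwise. Call $k\in\{0,\dots,N-3\}$ *risky* if $S_k$ holds and
$$\pi_k-2M\Delta^2+2D\Delta<-\bar e.$$
Riskiness of $k$ is determined by $\zeta_0,\dots,\zeta_{k-1}$. Hence $\prod_{k\text{ risky}}(1-\zeta_k)/(1-\epsilon)$ has expectation one. On $S_N$, (28) forces $\zeta_k=0$ at every risky index. By Markov's inequality, the probability that $S_N$ holds with more than $\epsilon N$ risky indices is at most $(1-\epsilon)^{\epsilon N}\le\exp(-\epsilon^2N)$. By Hoeffding's inequality, $\sum_k\zeta_k>2\epsilon N$ has probability at most $\exp(-2\epsilon^2N)$.

It remains to exclude $S_N$ when there are at most $\epsilon N$ risky indices and $\sum_k\zeta_k\le2\epsilon N$. In that case, at least $N-2-7\epsilon N\ge(1-8\epsilon)N$ indices $k\le N-3$ are not risky and have $\zeta_{k-1}=\zeta_k=\zeta_{k+1}=0$. For each of them, (28) gives
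$$h(t_{k+2})+\bar e\ge4M\Delta^2-4D\Delta.$$
At all other grid points $h+\bar e\ge0$. On each cycle, integration by parts and (27) give
$$\int_{t_j}^{t_{j+1}}h-\frac\Delta2\big(h(t_j)+h(t_{j+1})\big)=-\int_{t_j}^{t_{j+1}}\Big(t-t_j-\frac\Delta2\Big)\dot h\,dt\ge-\frac{M\Delta^3}{12}-\frac{D\Delta^2}4,$$
because $\hat f$ is constant there. We sum over the cycles and use $\int_0^Th=w^Te_{m-1}(T)\le\bar e$ to obtain
$$\frac{\bar e}T\ge-\bar e+\Big(4(1-8\epsilon)-\frac1{12}\Big)M\Delta^2-\frac{17}4D\Delta.$$
This contradicts (14).

*Offline data.* At any given point, $f_s$ takes at most $2N$ values as $s$ varies. A compensation without offline data can guess the $N_0$ answers uniformly and then imitate the compensation with data. For every $s$ and every realization of the other randomness, all guesses are correct with probability at least $(2N)^{-N_0}$. Applying the bound above to this imitation proves the last claim of Theorem 5.

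*Corollary 6.* A ramp can be brought to rest within the speed bound. Take $\dot q_{d,1}(T+t)=F_d\Phi(ct)w$ for $0\le t\le1/c$, with $\Phi(\theta)=(1-\theta^{2m})^m$. We have $\Phi^2\le1-\theta^{2m}$ and $\Phi^{(j)}=O(\theta^m)$ for $1\le j<m$, so $\|\dot x_d\|\le F_d$ for small $c>0$. Bounded references thus contain ramps of any length. The lower bound follows by letting $N\to\infty$ and then $\epsilon\to0$. The upper bound is Theorem 2 with $\mu_0\equiv f(x(0))$. ∎

### E. Proofs of Theorem 7 and Proposition 8

Let $J$ be the difference between $\int_0^tg_d$ and its linear interpolant on the cycles. With $W(\theta,s)=\min\{\theta,s\}(1-\max\{\theta,s\})$,
$$J(t_j+\theta\Delta)=-\Delta^2\int_0^1W(\theta,s)\,\dot g_d(t_j+s\Delta)\,ds.$$
Its mean over cycle $j$ is
$$\bar J_j=-\frac{\Delta^2}2\int_0^1s(1-s)\,\dot g_d(t_j+s\Delta)\,ds=\Delta\int_0^1\big(\tfrac12-\theta\big)g_d(t_j+\theta\Delta)\,d\theta.$$
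Hence $\|J\|\le\frac12\theta(1-\theta)M\Delta^2$ and $\|\bar J_j\|\le M\Delta^2/12$. On cycle $j$ we also have
$$\|J-\tfrac12\bar J_j\|\le M\Delta^2\int_0^1\big|W(\theta,s)-\tfrac14s(1-s)\big|\,ds\le\tfrac1{12}M\Delta^2. \tag{29}$$
To see this, assume $\theta\le1/2$ by symmetry, so that $W\ge\theta s(1-s)$. For $\theta\ge1/4$ the integral equals $\theta(1-\theta)/2-1/24\le1/12$. For $\theta<1/4$ it is at most $\theta(1-\theta)/2-\theta/6+(1/4-\theta)/6\le1/18$.

*The bound for all times.* Suppose inductively that $\|e\|\le\bar e$ on $[0,t_{k^*}]$, and let $E=\max_{[0,t_{k^*+2}]}\|e\|$. We write $\approx$ and $\lesssim$ for relations that hold up to an additive $O(\Delta\upsilon+\Delta E)$.

By (24), all targets formed up to $t_{k^*}$ have error at most $\omega$. Wherever $\tilde\mu$ is used, its error is thus at most $\upsilon/2+\omega+L_f\lambda\le\upsilon$. A covered step $k\le k^*$ therefore has $r(t_{k+2})\approx0$ and $\hat J_{k,i}\approx\bar J_{k+i}$. Any other step has $\|r(t_{k+2})\|\lesssim2M\Delta^2$. On cycle $j$,
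$$r(t)\approx(1-\theta)r(t_j)+\theta r(t_{j+1})+J(t).$$

Let $m\ge2$. Split the modified $b_k$ into $b_k'=\frac12(\hat J_{k,1}+\hat J_{k,2})$ and $b_k''=b_k-b_k'$, so that $z=r-b'-b''$. The endpoints of cycle $j$ are planned at steps $j-2$ and $j-1$, and $b''_{j+1}$ is the mean of $r$ on this cycle minus $\frac12(\hat J_{j-1,1}+\hat J_{j-2,2})$. There are three cases.

1. Neither step is covered. Then $b'=0$ on the cycle and (19) applies. Thus $\|r-b'\|\lesssim2M\Delta^2$ and $\|b''_{j+1}\|\lesssim\frac{23}{12}M\Delta^2$.
2. One step is covered. Measuring $\theta$ from the endpoint it plans,
$$\|r-b'\|\lesssim\big[2\theta+(1-\theta)\big(\tfrac\theta2+\tfrac1{12}\big)\big]M\Delta^2\le2M\Delta^2,\qquad\|b''_{j+1}\|\lesssim\tfrac{25}{24}M\Delta^2.$$
3. Both steps are covered. Then $b''_{j+1}\approx0$ and
$$r-b'\approx J-\tfrac12\bar J_j-\tfrac{1-\theta}2\bar J_{j-1}-\tfrac\theta2\bar J_{j+1}.$$
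By (29), $\|r-b'\|\lesssim(\frac1{12}+\frac1{24})M\Delta^2=\frac18M\Delta^2$.

Hence $\|z\|\lesssim\frac{47}{12}M\Delta^2$. The partial sums of (15) telescope to at most five terms of size $O(\Delta^2)$. Together with (21), this gives $Z=O(\Delta^3+\Delta^2E)$, so $e\approx Bz$ by (22). For $m=1$, (20) gives $e\approx r$, and the same three cases without $b'$ yield the constants $2$, $2$ and $1/8$.

For every $m$, we conclude that $E\le K_mM\Delta^2+O(\Delta^{5/2}+\Delta E)$. For small $\Delta$ this implies $E\le K_mM\Delta^2+O(\Delta^{5/2})\le\bar e$, which closes the induction.

*The bound after learning.* For each event $k$, choose a point $x_k^\circ\in x_d([t_k,t_{k+3}])$ farther than $\lambda$ from all stored inputs. For small $\Delta$ we have $\bar e\le\lambda/4$. From $t_{k+3}$ on, some stored input therefore lies within $\lambda/4+\bar e\le\lambda/2$ of $x_k^\circ$. Points belonging to events at least three steps apart are thus more than $\lambda/2$ apart. As $\mathbb X$ is compact, there are finitely many events. Eventually only case 3 occurs, so $\|e\|\le M\Delta^2/8+O(\Delta^{5/2})$.

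*Known dynamics.* Let $\hat f$ be constant on cycle $j$, let $\|e\|\le E$ there, and let $\bar t_j$ be its midpoint. Then $\dot e_m-g_d$ differs from a constant by at most $(L_f+\|A\|)E$. Therefore
$$\big\|e_m(\bar t_j)-\tfrac12\big(e_m(t_j)+e_m(t_{j+1})\big)-J(\bar t_j)\big\|\le\tfrac12(L_f+\|A\|)\Delta E. \tag{30}$$
Take a ramp of $N=\lceil1/\Delta\rceil$ cycles. Close it to a periodic reference using the braking motion of Appendix D, a slow return and the mirrored acceleration. Insert a pause so that the period is a multiple of $\Delta$. Let $f=f_s$ with $s_j=(-1)^j$ and the offset $\bar e$ replaced by zero.

On each pass through the ramp, $w^TJ(\bar t_j)=-s_jM\Delta^2/8$, where cycles are counted from the start of the pass. Multiply the vector in (30) by $s_jw^T$ and sum over $j$. The values at interior grid points cancel. The maximal error $E$ on this pass thus satisfies
$$(N+1)E+\tfrac N2(L_f+\|A\|)\Delta E\ge NM\Delta^2/8.$$
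This completes the proof of Theorem 7.

*Proposition 8.* By uniform continuity, $J(\bar t_j)=-\Delta^2\dot g_d(t_j)/8+o(\Delta^2)$ uniformly in $j$, and $\sup_{j\ge5}\|\dot g_d(t_j)\|\to M_f$. With $E=\sup_{t\ge5\Delta}\|e\|$, (30) gives $(2+O(\Delta))E\ge(M_f/8-o(1))\Delta^2$, which is the lower bound.

For the upper bound, Theorem 2 gives $\epsilon_r=o(\Delta^2)$ in (17), and $Z=O(\Delta^3)$. By (18), uniformly for $t\ge t_2$,
$$r(t)=\big(2-\tfrac12\theta(1-\theta)\big)\Delta^2\dot g_d(t)+o(\Delta^2).$$
Hence $b_k=\frac{23}{12}\Delta^2\dot g_d(t_k)+o(\Delta^2)$ for $k\ge3$. For $t\ge t_5$, (16) and (22) now give
$$e(t)=\big(\tfrac1{12}-\tfrac12\theta(1-\theta)\big)\Delta^2B\dot g_d(t)+o(\Delta^2).$$
The factor in parentheses lies in $[-1/24,1/12]$. ∎
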